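# How Much Entropic Curvature Can Be Learned? Sharp Limits on Reweighting a Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The weak entropic curvature $\kappa_w$ of a graph depends on a reference measure and a reversible generator. Caich and Abbahaddou base their analysis of graph neural networks on the uniform choice, and leave open the problem of finding or approximating the best one. We determine how far this optimization can go. (i) The optimal curvature $\kappa^*$ is infinite exactly when the graph has a distance-preserving ordering. (ii) Reweighting can overcome the expansion paradox: some expanders of maximum degree 15 have $\kappa^*=\infty$. Reaching curvature $K\ge0$ on these $n$-vertex graphs costs a ratio $n^{\Theta((1+K)\log n)}$ between the largest and smallest weights, and no bounded-degree expander is cheaper. (iii) For every large fixed degree bound $\Delta$, it is NP-hard to distinguish $\kappa^*=\infty$ from $\kappa^*\le-2\log\Delta+C$, where $C$ is absolute. This is optimal up to $C$, because uniform weights always achieve $-2\log(\Delta-1)$.

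## 1 Introduction

Discrete curvature is used both to diagnose message passing on graphs and to redesign it. Caich and Abbahaddou [1] recently brought the entropic curvature of Samson and Rapaport [2, 3] into this setting. Their oversmoothing and generalization bounds improve as the weak entropic curvature $\kappa_w$ increases. Their *expansion paradox* says that large sparse expanders cannot be positively curved.

Although $\kappa_w$ is defined for any reversible weighting, [1] works with uniform weights. Its conclusion and its limitation (L1) propose learning the weighting of largest curvature, or approximating it. *This raises three questions: how much can be gained, whether the paradox survives, and whether a good weighting can be found efficiently.*

We answer all three. The gain can be infinite, even on expanders. Yet unless P = NP, no efficient algorithm improves the worst-case guarantee of uniform weights by more than an additive constant, even when an infinite gain is promised.

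Our contributions are as follows.

- **Curvature Dichotomy (Section 3):** The optimal curvature is infinite if the graph has a distance-preserving ordering. Otherwise it is at most $2\log\Delta$ (Theorem 3.3).
- **Exact Reach of the Paradox (Section 4):** We construct expanders with arbitrarily large weighted curvature (Theorem 4.1). A matching lower bound extends the paradox to all measures with weight ratio $n^{o(\log n)}$, with no assumption on the jump rates (Theorem 4.2).
- **Optimal Inapproximability (Section 5):** At bounded degree, it is NP-hard to tell infinite optimal curvature from essentially the least possible value (Theorem 5.1).

## 2 Background and Related Work

**Entropic Curvature.** Samson [2] studies convexity of entropy along Léonard's random geodesics [4]. The local functional behind $\kappa_w$ is due to Rapaport and Samson [3]. They derive displacement convexity and a Bonnet–Myers bound from it, treat perturbations by potentials, and relate it to the Motzkin–Straus clique formula. That formula suggests hardness of *evaluating* $\kappa_w$ at large degree. Our hardness occurs at fixed degree, where each local evaluation has constant size.

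**Curvature and Expansion.** Salez [5] excluded bounded-degree expanders with non-negative Ollivier or Bakry–Émery curvature. Kamtue, Liu, Münch and Peyerimhoff [6] treated Erbar–Maas curvature. Polynomial growth is now known in the Bakry–Émery [7] and Ollivier [8] settings. These results concern other curvatures, and they assume unit weights or depend on a lower bound for the transition rates.

**Optimizing Weights.** The closest work is that of Xia [9, 10]. It maximizes Lin–Lu–Yau curvature over edge weights and minimizes the weight distortion needed for a prescribed bound, with complete answers for trees and classifications at high girth. That curvature is bounded above, so the dichotomy studied here does not arise.

**Distance-Preserving Orderings.** These orderings were introduced by Chepoi [11]. Coudert, Ducoffe, Nisse and Soto [12] proved that deciding their existence is NP-complete, even at diameter two. We need hardness at bounded degree together with a quantitative gap, so we give a separate reduction.

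## 3 Optimal Entropic Curvature on Graphs

**Notation and Assumptions.** The graph $G=(V,E)$ is finite, simple, connected and not complete. It has $n$ vertices, diameter $D$ and degrees at most $\Delta$. We write $S_r(z)$ for spheres and $N[z]$ for closed neighborhoods. If $d(z,w)=2$, then $M(z,w)$ is the set of common neighbors, or *midpoints*. Logarithms are natural unless marked otherwise.

A *weighting* $(m,L)$, called a graph space in [1], consists of $m:V\to(0,\infty)$ and rates $L(u,v)>0$ for $u\sim v$ such that $m(u)L(u,v)=m(v)L(v,u)$. For $u\in M(z,w)$, set

$$L^2(z,w)=\sum_{v\in M(z,w)}L(z,v)L(v,w),\qquad \ell(z,u,w)=\frac{L(z,u)L(u,w)}{L^2(z,w)}.$$

Reversibility gives $\ell(z,u,w)=\ell(w,u,z)$. For a probability vector $\alpha$ on $S_1(z)$, put

$$T_\alpha(z,w)=L^2(z,w)\prod_{u\in M(z,w)}\left(\frac{\alpha(u)}{L(z,u)}\right)^{2\ell(z,u,w)}.$$

Following [1, 3],

$$\mathrm H_L(z)=\max_\alpha\sum_{w\in S_2(z)}T_\alpha(z,w),\qquad \kappa_w(m,L)=-2\log\max_z\mathrm H_L(z).$$

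**Definition 3.1 (Optimal Curvature and Distortion).** We set
$$\kappa^*(G)=\sup_{(m,L)}\kappa_w(m,L),\qquad R(m)=\log\frac{\max m}{\min m}.$$

Multiplying $m$ or $L$ by a constant does not change $\kappa_w$, so large values are not an effect of scaling. To learn only the measure, one fixes a rule that produces $L$ from $m$. We use the reversible rules

$$L_{m,\theta}(u,v)=m(v)^\theta\, m(u)^{\theta-1}.$$

**Definition 3.2 (Distance-Preserving Ordering).** An enumeration $v_1,\dots,v_n$ of $V$ is *distance-preserving* if every initial segment induces an isometric subgraph.

**Theorem 3.3 (Curvature Dichotomy).** *Fix $\theta\in(1/2,1)$ and let $\mu=\max|M(z,w)|$.*

1. *If $G$ has a distance-preserving ordering, then $\kappa^*(G)=\sup_m\kappa_w(m,L_{m,\theta})=\infty$.*
2. *Otherwise, $\kappa^*(G)\le2\log\mu$.*
3. *In both cases, uniform weights give $\kappa_w\ge-2\log(\Delta-1)$.*

*Proof.* See Appendix A. ∎

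Thus a single weighting with curvature above $2\log\mu$ certifies that every value can be exceeded. At the other extreme, reweighting gains nothing on a $\Delta$-regular graph of girth at least five. Taking an edge $(z,u)$ of least rate and $\alpha=\delta_u$ shows that $\mathrm H_L(z)\ge\Delta-1$.

## 4 Expansion Paradox and Reweighting

In [1], a graph is called *perfect* if it has bounded degree, its lazy simple random walk has second eigenvalue $\lambda_2$ bounded away from 1, and $\kappa_w\ge0$. Once the weighting may be chosen, arbitrarily large perfect graphs exist.

**Theorem 4.1 (Expanders of Unbounded Curvature).** *There are arbitrarily large graphs with degrees at most 15 and $\lambda_2\le1-1/180$ that, for every $K\ge0$, admit a weighting with*
$$\kappa_w\ge K,\qquad R(m)\le2(K+14)(\log_2n)^2.$$

*Proof.* See Appendix B. ∎

The construction stacks a tower of expanders, each covering the previous one, and uses the rates to steer geodesics toward the bottom. Its distortion has optimal order in both $n$ and $K$. Below, $\operatorname{ent}$ denotes Shannon entropy.

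**Theorem 4.2 (The Price of Curvature).**

1. *For all $\Delta$ and $A$ there are $c,n_0>0$ with the following property. If $n\ge n_0$ and $D\le A\log n$, then every weighting with $\kappa_w\ge-c$ satisfies*
$$R(m)\ge c\,\bigl(1+\max\{\kappa_w,0\}\bigr)\log^2n.$$
2. *On any graph, if $\kappa_w\ge0$ and $m$ is normalized to be a probability measure, then*
$$\operatorname{ent}(m)\le130\,\Delta\,\bigl(1+\log(D+1)\bigr).$$

*Proof.* See Appendix C. ∎

Bounded-degree expanders have logarithmic diameter. The paradox therefore holds for weight ratios $n^{o(\log n)}$ and fails at $n^{O(\log n)}$. The term proportional to $\kappa_w$ is a Bonnet–Myers effect. The main point of part 1 is that the cost persists at zero and slightly negative curvature.

Part 2 describes what a successful measure looks like. By Markov's inequality, at least half of its mass lies on at most $e^{2\operatorname{ent}(m)}$ vertices. On an expander this is only $(\log n)^{O(\Delta)}$ vertices.

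## 5 Entropic Curvature and Hardness of Learning

We now ask whether a good weighting can be found when one exists.

**Theorem 5.1 (Optimal Inapproximability).** *There are absolute constants $C$ and $\Delta_1$ such that, for every fixed $\Delta\ge\Delta_1$, it is NP-hard to distinguish between*
$$\kappa^*(G)=\infty\qquad\text{and}\qquad\kappa^*(G)\le-2\log\Delta+C$$
*on graphs with degrees at most $\Delta$. Unless P = NP, no polynomial-time algorithm finds a weighting with $\kappa_w>-2\log\Delta+C$ on every such graph with $\kappa^*=\infty$. Both statements remain true when only $m$ is chosen and $L=L_{m,\theta}$, for any fixed $\theta\in(1/2,1)$.*

*Proof.* See Appendix D. ∎

By Theorem 3.3(3), the gap can be widened by at most an additive constant. The algorithm may use any output format in which two values of $m$ can be compared in polynomial time, such as rational log-weights. Output length is not the obstacle: Appendix A reaches any fixed curvature with integer log-weights of $O(n)$ bits.

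**Remark 5.2 (The Square-Root Rule).** The restriction $\theta>1/2$ matters. For $\theta=1/2$, one of the rules listed in [1], $\ell$ is uniform and $\log T_\alpha$ is affine in $\log m$. Hence $\kappa_w$ is concave in $\log m$. However, this concave problem can miss $\kappa^*$ by an infinite amount. On the 4-cycle its value is $2\log2$, whereas $\kappa^*=\infty$ (Appendix A).

## 6 Conclusion

Reweighting can raise weak entropic curvature without bound, and distance-preserving orderings determine exactly when. Two barriers limit the use of this freedom. On expanders, non-negative curvature requires a highly concentrated measure with quasi-polynomial weight ratio. On general bounded-degree graphs, uniform weights already give essentially the best guarantee available in polynomial time, unless P = NP.

## References

[1] R. Caich, Y. Abbahaddou. Local–global geometric insights for graph neural networks via entropic curvature. arXiv:2607.22381.

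[2] P.-M. Samson. Entropic curvature on graphs along Schrödinger bridges at zero temperature. *Probab. Theory Related Fields* 184, 2022.

[3] M. Rapaport, P.-M. Samson. Criteria for entropic curvature on graph spaces. arXiv:2303.15874.

[4] C. Léonard. Lazy random walks and optimal transport on graphs. *Ann. Probab.* 44, 2016.

[5] J. Salez. Sparse expanders have negative curvature. *Geom. Funct. Anal.* 32, 2022.

[6] S. Kamtue, S. Liu, F. Münch, N. Peyerimhoff. Bakry–Émery calculus for entropic curvature, new diameter estimates, and spectral gaps. arXiv:2312.09686.

[7] Q. Guo, X. Huang, Y. C. Huang. Nonnegative Bakry–Émery curvature on bounded-degree graphs implies volume doubling and Poincaré inequalities. arXiv:2607.15522.

[8] A short proof of polynomial growth under nonnegative Ollivier–Ricci curvature. arXiv:2612.15157.

[9] Q. Xia. Extremal Lin–Lu–Yau curvature: graph density, girth, and short cycles. arXiv:2609.08670.

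[10] Q. Xia. Curvature-distortion numbers of graphs. arXiv:2609.12125 and arXiv:2610.21454.

[11] V. Chepoi. On distance-preserving and domination elimination orderings. *SIAM J. Discrete Math.* 11, 1998.

[12] D. Coudert, G. Ducoffe, N. Nisse, M. Soto. On distance-preserving elimination orderings in graphs: complexity and algorithms. *Discrete Appl. Math.* 243, 2018.

[13] A. Marcus, D. Spielman, N. Srivastava. Interlacing families I: bipartite Ramanujan graphs of all degrees. *Ann. of Math.* 182, 2015.

[14] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[15] C. Tovey. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.* 8, 1984.

## A Proof of Theorem 3.3

For $d(z,w)=2$, abbreviate $M=M(z,w)$ and $\ell_u=\ell(z,u,w)$, and define
$$\Lambda(z,w)=\sum_{u\in M}\ell_u\log\frac{L(u,w)}{L(z,u)}.$$
Reversibility gives
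$$\Lambda(z,w)+\Lambda(w,z)=\sum_{u\in M}\ell_u\log\frac{m(z)m(w)}{m(u)^2}.\tag{1}$$
Since $L^2(z,w)=L(z,u)L(u,w)/\ell_u$ for each $u\in M$,
$$\log T_\alpha(z,w)=\Lambda(z,w)+\sum_{u\in M}\ell_u\log\frac{\alpha(u)^2}{\ell_u}.\tag{2}$$
The last sum is at most $0$ by Jensen's inequality. For $\alpha=\ell$ it is at least $-\log|M|$. Hence
$$\max_{w\in S_2(z)}\frac{e^{\Lambda(z,w)}}{|M(z,w)|}\le\mathrm H_L(z)\le\sum_{w\in S_2(z)}e^{\Lambda(z,w)}.\tag{3}$$

Borrowing a term from metric geometry, call $f:V\to\mathbb R$ *peakless at* $\{z,w\}$ if some $u\in M(z,w)$ satisfies $f(u)<\max\{f(z),f(w)\}$. Call $f$ *peakless* if this holds for all pairs at distance two. Small perturbations preserve the property, so ties can be broken in any order.

**Lemma A.1.** *An injective function $f$ is peakless if and only if ordering $V$ by increasing $f$ is distance-preserving.*

*Proof.* Suppose $f$ is peakless. Among geodesics from $x$ to $y$, choose one that minimizes the sum of $f$. If its maximum were at an interior vertex, that vertex could be replaced by a lower midpoint of its two neighbors. So the geodesic lies in every initial segment containing $x$ and $y$. Conversely, the shortest initial segment containing a pair at distance two must contain one of its midpoints. ∎

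**Part 1.** Let $v_1,\dots,v_n$ be distance-preserving. For $t>0$, put
$$b=\lceil2/(1-\theta)\rceil,\qquad\phi(v_i)=tb^i,\qquad m=e^{-\phi},\qquad L=L_{m,\theta}.$$
Then $\ell_u\propto e^{-(2\theta-1)\phi(u)}$ and
$$\Lambda(z,w)=\sum_u\ell_u\phi(u)-\theta\phi(w)-(1-\theta)\phi(z).$$
Let $\phi_*=\min_M\phi$. We have $(2\theta-1)(\phi(u)-\phi_*)\le-\log\ell_u$, so the sum is at most $\phi_*+(\log\Delta)/(2\theta-1)$. Lemma A.1 gives $\max\{\phi(z),\phi(w)\}\ge b\phi_*$, so $\theta\phi(w)+(1-\theta)\phi(z)\ge2\phi_*$. Therefore
$$\Lambda(z,w)\le\frac{\log\Delta}{2\theta-1}-t.$$
By (3), $\kappa_w\to\infty$ as $t\to\infty$.

**Part 2.** For any weighting, $-m$ is not peakless. So some pair has $m(u)\le\min\{m(z),m(w)\}$ for every midpoint $u$. By (1), one of $\Lambda(z,w)$ and $\Lambda(w,z)$ is non-negative. By (3), $\max\mathrm H_L\ge1/\mu$.

**Part 3.** For unit rates, the AM–GM inequality gives $T_\alpha(z,w)\le\sum_{u\in M}\alpha(u)^2$. Each $u$ is a midpoint for at most $\Delta-1$ vertices $w$. Thus $\mathrm H_L(z)\le\Delta-1$. ∎

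**The 4-cycle.** Its cyclic ordering is distance-preserving. For $\theta=1/2$, the right sides of (1) for the two diagonals sum to zero. So (3) gives $\max\mathrm H_L\ge1/2$, and uniform weights attain this value.

## B Proof of Theorem 4.1

We use a discrete form of the mapping telescope from topology. Let $\Sigma_0,\dots,\Sigma_J$ be graphs, with $\Sigma_0$ a single vertex. Let $p:\Sigma_j\to\Sigma_{j-1}$ be maps that send adjacent vertices to adjacent or equal vertices. The *telescope* is the disjoint union of these graphs, with each $x\in\Sigma_j$, $j\ge1$, also joined to the closed neighborhood of $p(x)$ in $\Sigma_{j-1}$. Write $j(x)$ for the level of $x$.

**Lemma B.1.** *The level function of a telescope is peakless.*

*Proof.* Let $u$ be a lowest midpoint of $z,w$, and suppose that $j(u)\ge\max\{j(z),j(w)\}$. Then $j(u)\ge1$.

If $j(z)=j(u)$, then $p(u)$ is adjacent or equal to $p(z)$, so $p(u)\sim z$. If $j(z)=j(u)-1$, then $p(u)$ is adjacent or equal to $z$ by definition. The same holds for $w$. As $d(z,w)=2$, the vertex $p(u)$ is a lower midpoint, a contradiction. ∎

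**The graph.** Marcus, Spielman and Srivastava [13] proved that every cubic bipartite Ramanujan graph has a Ramanujan 2-lift. Start from $\Sigma_1=K_{3,3}$, take successive such lifts, and let $p$ be the covering maps. Each $\Sigma_j$ with $j\ge1$ has second adjacency eigenvalue at most $2\sqrt2$. The telescope has $n=6\cdot2^J-5$ vertices and degrees at most $3+4+8=15$.

**Expansion.** Given $f:V\to\mathbb R$, let $a_j$ be its mean on level $j$, and let $n_j=|\Sigma_j|$. Since $3-2\sqrt2>1/6$,
$$\sum_{x\in\Sigma_j}(f(x)-a_j)^2\le6\sum_{xy\in E(\Sigma_j)}(f(x)-f(y))^2.$$
Put $e_i=\sum_{x\in\Sigma_i}(f(x)-f(p(x)))^2$. On each level the fibers of $p$ have equal size, so $n_i(a_i-a_{i-1})^2\le e_i$. Hence
$$\sqrt{n_j}\,|a_j-a_J|\le\sum_{i>j}2^{-(i-j)/2}\sqrt{e_i}.$$
Young's convolution inequality gives $\sum_jn_j(a_j-a_J)^2\le(1+\sqrt2)^2\sum_ie_i\le6\sum_ie_i$. Adding the two estimates,
$$\sum_x(f(x)-a_J)^2\le6\sum_{xy\in E}(f(x)-f(y))^2.$$
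The lazy walk therefore has spectral gap at least $1/(2\cdot15\cdot6)=1/180$.

**Curvature.** Let $\lambda=K+14$ and $e^{2\beta}=120$. Define
$$m(v)=e^{-2\lambda j(v)^2},\qquad L(u,v)=\exp\Bigl(-\beta\bigl(j(u)+j(v)\bigr)-\lambda\bigl(j(v)^2-j(u)^2\bigr)\Bigr).$$
This pair is reversible, and $\ell_u\propto120^{-j(u)}$. So the midpoints of lowest level carry at least $7/8$ of the mass of $\ell$. Moreover,
$$\Lambda(z,w)\le2\beta-\lambda Q,\qquad Q=\sum_u\ell_u\bigl(j(z)^2+j(w)^2-2j(u)^2\bigr).$$
Using Lemma B.1, there are three cases.

- If both endpoints have level $j$, the lowest midpoints have level $j-1$. Then $Q\ge\frac78(4j-2)-\frac18(4j+2)=3j-2\ge1$.
- If the endpoints have levels $j$ and $j+1$, the lowest midpoints have level $j$. Then $Q\ge\frac34(2j+1)$.
- If the levels differ by two, then $Q=2$.

By (3), $\mathrm H_L\le15^2\cdot120\,e^{-3\lambda/4}$. Thus $\kappa_w\ge\frac32\lambda-21\ge K$. Finally, $R(m)=2\lambda J^2$ and $J\le\log_2n$. ∎

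## C Proof of Theorem 4.2

Normalize $m$ to be a probability measure, and assume $\kappa_w\ge-2\varepsilon$ with $\varepsilon\in\mathbb R$. We write $I$ for mutual information.

### C.1 Entropy along a random geodesic

This subsection is a discrete-time version of the convexity argument in [2, 3].

**Lemma C.1.** *Let $\Theta,Z,U,W$ be finitely valued random variables such that $\Theta$ determines $Z$ and $d(Z,W)=2$. Suppose that $U$ has law $\ell(Z,\cdot,W)$ given $(\Theta,W)$. Then*
$$\operatorname{ent}(W\mid U,\Theta)+\mathbb E\log L(U,W)\le\operatorname{ent}(U\mid\Theta)+\mathbb E\log L(Z,U)+\varepsilon.$$

*Proof.* Condition on $\Theta$, so that $Z=z$. Let $\alpha$ and $\pi$ be the laws of $U$ and $W$. By Jensen's inequality and (2),
$$\varepsilon\ge\log\mathrm H_L(z)\ge\mathbb E\log\frac{T_\alpha(z,W)}{\pi(W)}=\mathbb E\log\frac{L(U,W)}{L(z,U)}+\operatorname{ent}(U,W)-2\operatorname{ent}(U).$$
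Rearrange and average over $\Theta$. ∎

Fix a vertex $o$ and a probability measure $\nu$ on $S_r(o)$. Draw $X_r\sim\nu$. Then draw a geodesic $o=X_0,\dots,X_r$ with probability proportional to $\prod_lL(X_l,X_{l+1})$. The product form of this law makes $(X_l)$ a Markov chain. Given all other coordinates, an interior $X_l$ has law $\ell(X_{l-1},\cdot,X_{l+1})$. Define
$$\begin{aligned}
h_l&=\operatorname{ent}(X_{l+1}\mid X_l)+\mathbb E\log L(X_l,X_{l+1}),\\
b_l&=\operatorname{ent}(X_l\mid X_{l+1})+\mathbb E\log L(X_{l+1},X_l),\\
E_l&=\operatorname{ent}(X_l)+\mathbb E\log m(X_l)\le0,\\
\mathcal D&=-E_0-E_r=\log(1/m(o))+\mathrm{KL}(\nu\,\|\,m).
\end{aligned}$$
Applying Lemma C.1 forwards and backwards gives, for $0<l<r$,
$$\delta_l:=h_{l-1}-h_l+\varepsilon\ge0,\qquad b_l-b_{l-1}\ge-\varepsilon.$$
Reversibility gives $E_{l+1}-E_l=h_l-b_l$. Hence $\delta_l\le2E_l-E_{l-1}-E_{l+1}+2\varepsilon$.

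Multiply by $\omega_l=\min\{l,r-l\}$ and sum. The second differences add up to $E_{\lfloor r/2\rfloor}+E_{\lceil r/2\rceil}-E_0-E_r\le\mathcal D$. Therefore
$$0\le\sum_{l=1}^{r-1}\omega_l\delta_l\le\mathcal D+2\varepsilon\lfloor r^2/4\rfloor.\tag{4}$$

### C.2 One step reveals little about the endpoint

Let $I_i=I(X_{i+1};X_r\mid X_i)$. The chain rule and the Markov property give $\operatorname{ent}(\nu)=\sum_{i<r}I_i$. To bound $I_i$, we condition on a few samples, as in correlation rounding [14], and use the classical bound for Laplace's add-one estimator.

**Lemma C.2.** *If $0\le i<r$, $k\ge0$ and $i+2k\le r$, then*
$$I_i\le\frac{2\Delta}{k+1}+2\sum_{i<l<i+2k}\delta_l.$$

*Proof.* For $k=0$, use $I_i\le\log\Delta$. For $k\ge1$, let $\pi$ be the conditional law of $X_{i+1}$ given $(X_i,X_r)$. Given the whole path, let $Y$ consist of $k$ independent samples from $\pi$. Put
$$J_l=I(X_{l+1};Y\mid X_i,\dots,X_l).$$

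The law of $Y$ depends on the path only through $(X_i,X_r)$. So for $i<l<r$, Lemma C.1 applies to $(X_{l-1},X_l,X_{l+1})$ with $\Theta=(X_i,\dots,X_{l-1},Y)$. It yields $h_l-J_l\le h_{l-1}-J_{l-1}+\varepsilon$, that is, $J_{l-1}\le J_l+\delta_l$.

By the chain rule, data processing, and conditional independence of the samples,
$$\sum_{l=i}^{i+2k-1}J_l\le I(X_r;Y\mid X_i)\le kI_i.$$
One of these $2k$ terms is at most $I_i/2$. Hence
$$J_i\le\tfrac12I_i+\sum_{i<l<i+2k}\delta_l.\tag{5}$$

Let $N_u$ count the samples equal to $u$. The numbers $(N_u+1)/(k+\Delta)$, for $u\sim X_i$, sum to at most one. Therefore
$$I_i-J_i=\operatorname{ent}(X_{i+1}\mid X_i,Y)-\operatorname{ent}(X_{i+1}\mid X_i,X_r)\le\mathbb E\log\frac{(k+\Delta)\,\pi(X_{i+1})}{N_{X_{i+1}}+1}.$$
If $N\sim\mathrm{Bin}(k,p)$, then $\mathbb E[p/(N+1)]\le1/(k+1)$. By Jensen's inequality,
$$I_i-J_i\le\log\frac{k+\Delta}{k+1}\le\frac{\Delta}{k+1}.$$
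Combining this with (5) proves the lemma. ∎

Now let $\varepsilon\ge0$, fix an integer $s\ge4$, and apply Lemma C.2 with $k_i=\lfloor\omega_i/s\rfloor$. Each value of $k_i$ occurs at most $2s$ times.

If $i<l<i+2k_i$, then $\omega_l\ge\omega_i/2$, and so $l-i\le4\omega_l/s$. Thus $\delta_l$ appears for at most $4\omega_l/s$ indices $i$. Summing over $i$ and using (4),
$$\operatorname{ent}(\nu)\le4\Delta s\Bigl(1+\log\bigl(1+\tfrac rs\bigr)\Bigr)+\frac{8\mathcal D+4\varepsilon r^2}{s}.\tag{6}$$

### C.3 Completing the proof

**Part 1.** Fix $o$. For large $n$, some sphere has $|S_r(o)|\ge n/(D+1)\ge\sqrt n$. Let $\nu$ be uniform on it. Since $\min m\ge e^{-R}/n$, we have $\mathcal D\le2(R+\log n)$.

Choose $\sigma>0$ with $8\Delta\sigma(1+\log(1+A/\sigma))\le1/4$. Set $s=\lceil\sigma\log n\rceil$ and $\varepsilon=\sigma/(32A^2)$. If $\kappa_w\ge-2\varepsilon$ and $n$ is large, (6) gives
$$\tfrac12\log n\le\tfrac14\log n+\frac{16(R+\log n)}{\sigma\log n}+\tfrac18\log n.$$
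Hence $R\ge(\sigma/128)\log^2n-\log n$.

If also $\kappa_w>0$, apply (4) with $\varepsilon=-\kappa_w/2$. This gives $\kappa_w\lfloor r^2/4\rfloor\le\mathcal D\le4R$ for large $n$. Since $\Delta^r\ge\sqrt n$, we have $r\ge\log n/(2\log\Delta)$. The two bounds on $R$ prove part 1.

**Part 2.** Let $o$ maximize $m$, so that $\log(1/m(o))\le\operatorname{ent}(m)$. Put $\rho_r=m(S_r(o))$, and let $\nu_r$ be $m$ conditioned on $S_r(o)$. Then $\mathrm{KL}(\nu_r\|m)=\log(1/\rho_r)$ and
$$\operatorname{ent}(m)=\operatorname{ent}(\rho)+\sum_r\rho_r\operatorname{ent}(\nu_r).$$
Averaging (6) with $s=16$ and $\varepsilon=0$ gives
$$\operatorname{ent}(m)\le\tfrac32\operatorname{ent}(\rho)+64\Delta\bigl(1+\log(D+1)\bigr)+\tfrac12\operatorname{ent}(m).$$
The claim follows from $\operatorname{ent}(\rho)\le\log(D+1)$ and $\Delta\ge2$. ∎

## D Proof of Theorem 5.1

Satisfiability is NP-complete for formulas in which each clause has three distinct variables and each variable occurs at most four times [15]. We first encode such a formula by peakless functions. We then amplify a single violated pair into curvature $-2\log\Delta+O(1)$.

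### D.1 A bounded-degree encoding

**Lemma D.1.** *There is an absolute constant $\Delta_0\ge2$ with the following property. From such a formula one can build, in polynomial time, a connected graph $B$ with degrees at most $\Delta_0$, a root $o$, and a family of marked pairs. Each marked pair is at distance two and has at most two midpoints. Moreover:*

*(a) If the formula is satisfiable, $B$ has an injective peakless function whose minimum is at $o$.*

*(b) From any function that is peakless at all marked pairs, a satisfying assignment can be read off by comparing values.*

*Proof.* **The gadget graph $\Gamma$.** For each variable $x$, take a 4-cycle $z_x,u_x,w_x,u_{\bar x}$. For each clause, take a cycle with a chosen orientation. It consists of three blocks of 15 vertices, one for each literal, joined by connecting paths specified below.

In the block $y_1,\dots,y_{15}$ of a literal $\xi\in\{x,\bar x\}$, add the edges
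$$y_1u_\xi,\qquad y_4z_x,\qquad y_7z_x,\qquad y_{10}w_x,\qquad y_{13}w_x.$$
Call $y_1$ the *gate* of $\xi$. Write $y^-$ and $y^+$ for the predecessor and successor of $y$ on its clause cycle. Mark the following pairs.

| Marked pair | Midpoints |
|---|---|
| $\{z_x,w_x\}$ | $u_x$ and $u_{\bar x}$ |
| $\{y_4,y_7\}$ in a block of $x$ or $\bar x$ | $z_x$ |
| $\{y_{10},y_{13}\}$ in such a block | $w_x$ |
| $\{y^-,u_\xi\}$, where $y$ is a gate of $\xi$ | $y$ |
| $\{y^-,y^+\}$, where $y$ is any other clause vertex | $y$ |

On a clause cycle, the vertices with an outside neighbor have exactly one such neighbor, and they are at least three steps apart. So the variable 4-cycles are the only cycles of length at most four. It follows that marked pairs are non-adjacent and have exactly the listed midpoints.

**Layout.** Number the variables $1,\dots,N$. We place each vertex in a cell of $\{1,\dots,N\}^2$, equipped with the $\ell^\infty$ distance. Put the 4-cycle of $x$ and all blocks of its literals in cell $(x,x)$. Route a connecting path from a block of $x$ to a block of $x'$ along
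$$(x,x)\to(x,x')\to(x',x'),$$
with one vertex in each intermediate cell.

Adjacent vertices then lie in cells at distance at most one. A cell $(x,x')$ meets only paths that leave a block of $x$ or enter a block of $x'$. So each cell contains a bounded number of vertices.

**Guards.** We obtain $B$ by adding three kinds of new vertices, called *guards*:

- one *filler* in each cell;
- for each $a\in\Gamma$, a guard $g_a$ in the cell of $a$, joined to $a$;
- for each unmarked pair at distance two in $\Gamma$, a guard joined to both of its vertices and placed in the cell of one of its midpoints.

Join two distinct guards whenever their cells are at distance at most two. Let $o$ be the filler in $(1,1)$. The graph $B$ is connected and has bounded degree. Marked pairs acquire no new midpoints.

**Proof of (b).** Let $f$ be peakless at all marked pairs. Set $x$ true exactly when $f(u_x)>f(u_{\bar x})$.

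Let $y$ maximize $f$ on a clause cycle. By the last row of the table, $y$ is the gate of some literal $\xi$, say of the variable $x$. The fourth row gives $f(u_\xi)>f(y)$. The second and third rows give $f(z_x),f(w_x)<f(y)$. The first row then forces
$$f(u_{\bar\xi})<\max\{f(z_x),f(w_x)\}<f(u_\xi).$$
So $\xi$ is true, and the clause is satisfied.

**Proof of (a).** Take a satisfying assignment and define $f$ as follows.

- Set $f(u_\xi)=4$ if $\xi$ is true, and $f(u_\xi)=0$ otherwise.
- Set $f(z_x)=f(w_x)=1$.
- On each clause cycle, start at the gate of a true literal and assign strictly decreasing values in $(2,3)$ along the orientation.
- Give each guard in cell $c$ the negative value $\|c\|_2^2-2N^2-1$.

The table shows that $f$ is peakless at each marked pair. Every other pair of vertices of $\Gamma$ at distance two in $B$ has a guard as a midpoint.

Next consider a guard $g$ and a vertex $a\in\Gamma$ at distance two. If they have a midpoint in $\Gamma$, their cells are at distance at most two, so $g_a$ is also a midpoint. Thus they always have a guard as a midpoint, and its value is below $f(a)$.

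Finally, consider two guards at distance two, in cells $c$ and $c'$. They have no common neighbor in $\Gamma$, since they would then be adjacent. So $\|c-c'\|_\infty\in\{3,4\}$. The filler in $\lfloor(c+c')/2\rfloor$ is a midpoint. By strict convexity of $\|\cdot\|_2^2$, its value is below the larger endpoint value.

Hence $f$ is peakless. Break ties so that $o$ is lowest. ∎

### D.2 The amplifier

Let $q=2^t\ge64$. We use an affine version of the classical polarity graph. On $\Omega=\mathbb F_q^2$, write
$$(x,y)\approx(x',y')\quad\text{if}\quad y+y'=xx'.$$
This relation is symmetric. Every point is related to exactly $q$ points, possibly including itself. Two distinct points have at most one common relative.

On $V(B)\times\Omega$, join distinct vertices $(v,a)$ and $(v',a')$ when $v'\in N[v]$ and $a\approx a'$.

Next choose additive subgroups $\mathbb F_q=U_1\supset\dots\supset U_{t+1}=\{0\}$, each of index two in the previous one. Let $\Sigma_j$ have vertex set $\mathbb F_q\times(\mathbb F_q/U_j)$, with distinct vertices adjacent when $y+y'=xx'$ modulo $U_j$. Add a one-vertex graph $\Sigma_0$ and form the telescope of the quotient maps, as in Appendix B.

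Identify the top level $\Sigma_{t+1}$ with the root fiber $\{o\}\times\Omega$, and call the result $G$. Degrees within the telescope are at most $4q+3$. The graph $G$ is connected and has degrees at most $(\Delta_0+3)q$.

**Lemma D.2.** *If the formula is satisfiable, then $G$ has a peakless function.*

*Proof.* Take $f$ from Lemma D.1(a). Let $F$ be the level function on the telescope, and set $F(v,a)=t+1+f(v)-f(o)$ on the product. Consider a pair at distance two.

*Both vertices lie in the telescope.* If they have a midpoint $(u,b)$ outside it, then both lie in the root fiber, and $(o,b)$ is also a midpoint. So they are at distance two within the telescope, and Lemma B.1 applies.

*One vertex lies below the top level and the other lies outside the telescope.* All midpoints are in the root fiber, so they are lower than the second vertex.

*The pair is $(z,a),(w,c)$, with $z$ and $w$ not both equal to $o$.* It has a midpoint $(u,b)$. For every $u'\in N[z]\cap N[w]$, the vertex $(u',b)$ is adjacent or equal to both endpoints, and is therefore a midpoint. It suffices to find such a $u'$ with $f(u')<\max\{f(z),f(w)\}$.

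If $d(z,w)=2$, use that $f$ is peakless. If $z\sim w$, take the lower of the two. If $z=w\ne o$, take a lower neighbor of $z$, which exists because initial segments are connected by Lemma A.1. ∎

**Lemma D.3.** *Suppose a weighting of $G$ has $\kappa_w>-2\log(q/64)$. Let $g(v)$ be the $(q^2/4)$-th largest value of $m$ on $\{v\}\times\Omega$, counted with multiplicity. Then $-g$ is peakless at every marked pair of $B$.*

*Proof.* Suppose this fails at a marked pair $\{z,w\}$ with midpoint set $M$. Then
$$g(u)\le\tau:=\min\{g(z),g(w)\}\qquad\text{for all }u\in M.$$
Choose sets $P,Q\subset\Omega$ of size $q^2/4$ such that $m\ge\tau$ on $\{z\}\times P$ and on $\{w\}\times Q$.

Draw $b\in\Omega$ uniformly. The events $\{a\approx b\}$ have probability $1/q$, and their pairwise intersections have probability at most $1/q^2$. So the number of relatives of $b$ in $P$ has mean $q/4$ and variance at most $q/4$. By Chebyshev's inequality, it is below $q/8$ with probability at most $16/q\le1/4$. The same holds for $Q$.

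For each of the at most two vertices $u\in M$, the event $m(u,b)>\tau$ has probability less than $1/4$. Hence some $b$ avoids all these events. Fix such a $b$, and choose sets $P'\subset P$ and $Q'\subset Q$, each consisting of $s=q/8$ relatives of $b$.

Take distinct $a\in P'$ and $c\in Q'$. The vertices $Z=(z,a)$ and $W=(w,c)$ are at distance two, and their midpoint set is exactly $M\times\{b\}$. Both endpoints have mass at least $\tau$, and every midpoint has mass at most $\tau$. By (1), $\Lambda(Z,W)+\Lambda(W,Z)\ge0$.

Let $\alpha$ be uniform on $M\times\{b\}$. By (2),
$$T_\alpha(Z,W)\,T_\alpha(W,Z)\ge|M|^{-4}\ge\tfrac1{16},$$
so $T_\alpha(Z,W)+T_\alpha(W,Z)\ge1/2$. The vector $\alpha$ does not depend on $(a,c)$. Summing over the at least $s^2-s$ pairs gives
$$\sum_{a\in P'}\mathrm H_L\bigl((z,a)\bigr)+\sum_{c\in Q'}\mathrm H_L\bigl((w,c)\bigr)\ge\frac{s^2-s}{2}.$$
Thus $\max\mathrm H_L\ge(s-1)/4\ge q/64$, contradicting the hypothesis. ∎

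### D.3 Completing the proof

Set $\Delta_1=64(\Delta_0+3)$ and $C=2\log(2\Delta_1)$. Given $\Delta\ge\Delta_1$, let $q$ be the largest power of two with $(\Delta_0+3)q\le\Delta$. Then $q\ge64$ and
$$-2\log(q/64)\le-2\log\Delta+C.$$

If the formula is satisfiable, Lemma D.2, Lemma A.1 and Theorem 3.3 give $\kappa^*(G)=\infty$. The supremum is already infinite over the weightings $(m,L_{m,\theta})$.

Conversely, by Lemmas D.3 and D.1(b), every weighting with $\kappa_w>-2\log\Delta+C$ yields a satisfying assignment. This proves the decision statement.

The assignment is recovered by comparing values of $m$. Given a polynomial-time search algorithm, one could therefore run it for its stated time bound, decode its output, and test the assignment. This would decide satisfiability in polynomial time. ∎

## E Limitations and Open Directions

**(L1) Worst-case scope.** Theorem 5.1 does not rule out useful heuristics on particular datasets. We have not optimized $C$ or $\Delta_1$.

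**(L2) Choice of generator.** Theorem 4.2 covers every reversible generator. The construction in Theorem 4.1 chooses its rates as well as its measure. We do not know whether the square-root rule alone can make a family of bounded-degree expanders non-negatively curved. We also leave open the complexity of optimizing under the Metropolis rule of [1].
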